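# A convolution theorem for normalized continuous associated-kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An associated-kernel estimator becomes a density after division by its random total mass $C_n$. Esstafa, Kokonendji and Ngô gave sufficient conditions, including undersmoothing, for this ratio to be asymptotically normal. We determine all its limit laws under the usual scaling. We work at a point where the density is positive and continuous in the mean with respect to the kernel, and where the variance tends to zero. We assume pointwise bounds on the spread and height of the kernel, and that $C_n$ is finite; no moment of $C_n$ is required. A Berry–Esseen inequality, whose two error terms are both attained, shows that the numerator can be replaced by a Gaussian variable independent of $C_n$ whenever the estimator is consistent. If the rescaled variance converges, every limit law is therefore the usual Gaussian law convolved with an infinitely divisible law without positive jumps. All such laws occur, and we give a necessary and sufficient condition for the second factor to be degenerate. For densities twice differentiable at the target, under mild endpoint conditions, we obtain the limits of the normalized lognormal, gamma and beta estimators at the rate $n^{-2/5}$. A power-type pole at the origin makes this rate unattainable for the normalized gamma estimator, even at interior points.

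*MSC2020 subject classifications:* Primary 62G07, 62G20; secondary 60F05, 60E07.

*Keywords and phrases:* Asymmetric kernel, Berry–Esseen bound, infinitely divisible law, limit distribution, normalizing constant.

## 1. Introduction

Associated kernels change shape with the target point, which lets them respect the support of the probability density function (pdf) being estimated. Familiar examples are the beta and gamma kernels of Chen [2, 3], the lognormal kernel of Jin and Kawczak [13], and the mode-dispersion kernels of Libengué Dobélé-Kpoka and Kokonendji [17]. We use the following form of the definition in [15].

**Definition 1.1.** Let $\mathbb T\subseteq\mathbb R$ be an interval. A *continuous associated kernel* is a family of pdfs $K_{z,h}$ on $\mathbb R$, indexed by $z\in\mathbb T$ and $h>0$, such that $(z,y)\mapsto K_{z,h}(y)$ is Borel and a random variable $Z_{z,h}$ with pdf $K_{z,h}$ tends to $z$ in mean square as $h\to0$.

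Let $X,X_1,X_2,\dots$ be i.i.d. with a pdf $f$ that vanishes outside $\mathbb T$, and let $h_n\to0$. The unnormalized and normalized estimators are

$$
\widetilde f_n(x)=\frac1n\sum_{i=1}^nK_{x,h_n}(X_i),\qquad 
\widehat f_n(x)=\frac{\widetilde f_n(x)}{C_n},\qquad C_n=\int_{\mathbb T}\widetilde f_n(z)\,dz,
$$

with $\widehat f_n=0$ if $C_n=0$. The fact that $C_n\neq1$ was discussed by Gouriéroux and Monfort [10] for beta kernels and by Cherfaoui et al. [4] for gamma kernels. Szabadváry [21] expands the mass of the modified beta estimator, and [7] treats discrete kernels. Breuil and Kaakaï [1] prove a general central limit theorem for associated-kernel hazard estimators, where there is no division by a total mass.

The only general limit theorem for $\widehat f_n$ that we know of is due to Esstafa, Kokonendji and Ngô [6]; see [20] for related work on extended beta kernels. Their assumptions, for some $\alpha\ge1$, amount to the following.

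- **(A0)** The interval $\mathbb T$ is open, $f\in C^1(\mathbb T)$, $f'$ is integrable, and $f$ has monotone tails.
- **(A1)** For each $z\in\mathbb T$, $\ \mathbb E(Z_{z,h_n}-z)^2=O(h_n^{2\alpha})$ and $\sup_{\mathbb T}K_{z,h_n}=O(h_n^{-\alpha})$.
- **(A2)** For each $y\in\mathbb T$, $\ \int_{\mathbb T}K_{z,h_n}(y)\,dz<\infty$ and $\int_{\mathbb T}K^2_{z,h_n}(y)\,dz=O(h_n^{-\alpha})$.

**Statement 1.2** ([6, Theorem 3.7]). *Assume (A0)–(A2) and that the kernel supports contain $\mathbb T$. If $nh_n^\alpha\to\infty$ and $nh_n^{3\alpha}\to0$, then*

$$
\sqrt{nh_n^\alpha}\,\{\widehat f_n(x)-f(x)\}\xrightarrow{\mathcal L}\mathcal N(0,v),\qquad v=f(x)\lim_n h_n^\alpha\int_{\mathbb T}K_{x,h_n}^2 .
$$

This statement covers only convergence rates slower than $n^{-1/3}$ and gives no error bound. Moreover, its proof uses (A1) and (A2) with constants that do not depend on the point. That uniformity fails for the lognormal, Weibull, gamma and beta kernels.

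We do not try to make $C_n-1$ negligible. We show instead that it is asymptotically independent of the numerator. At a point with $f(x)>0$, under hypotheses that follow from (A0), (A1) read pointwise, finiteness of $C_n$, $nh_n^\alpha\to\infty$ and the existence of $v$, we prove the following.

1. The numerator of $\widehat f_n(x)$ can be replaced by an independent Gaussian variable, with an explicit error in Kolmogorov distance. The error tends to zero whenever $\widehat f_n(x)$ is consistent (Theorem 3.3).
2. Every limit law is $\mathcal N(0,v)$ convolved with an infinitely divisible law without positive jumps. The limit $\mathcal N(\mu,v)$ is characterized by two numerical conditions, with no upper restriction on the bandwidth other than $h_n\to0$ (Theorem 3.6).
3. Every such convolution occurs under the hypotheses of Statement 1.2 read pointwise (Theorem 3.7), so that reading of the statement is false. If (A1) is read uniformly, its conclusion holds even without (A2) (Proposition 3.9).

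The analytic tools are classical: Fieller's linearization of a ratio [8] and Esseen's smoothing inequality. Kolmogorov bounds for random ratios, such as those in [5], usually require moments of the denominator. Here they are replaced by a property of associated kernels, Lemma 3.2. The conclusion resembles Hájek's convolution theorem [11], although no likelihood is involved.

Section 2 gives the assumptions and four examples. Section 3 contains the general results and compares the two estimators. Section 4 applies the results to the examples, and Section 5 contains the longer proofs.

## 2. Assumptions and settings

Fix a target $x\in\mathbb T$. Write $K_n=K_{x,h_n}$ and

$$
w_n(y)=\int_{\mathbb T}K_{z,h_n}(y)\,dz,\qquad\text{so that}\qquad C_n=\frac1n\sum_{i=1}^nw_n(X_i).
$$

We always suppose that $w_n(X)<\infty$ almost surely, since otherwise $\widehat f_n$ is not defined.

A positive sequence $\sigma_n\to0$ is called a *scale at $z$* if there is a finite $M=M(z)$ such that, for all large $n$,

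$$
\mathbb E(Z_{z,h_n}-z)^2\le M\sigma_n^2\qquad\text{and}\qquad \sup_{y\in\mathbb T}K_{z,h_n}(y)\le M/\sigma_n. \tag{2.1}
$$

Our assumptions are as follows.

**(B0)** $f(x)>0$ and $\mathbb E|f(Z_{x,h_n})-f(x)|\to0$.

**(B1)** There is a scale $\sigma_n$ at $x$ with $n\sigma_n\to\infty$, and there is a sequence $\tau_n$ that is a scale at almost every $z\in\mathbb T$.

**(B2)** The limit $v=f(x)\lim_n\sigma_n\int_{\mathbb T}K_n^2$ exists.

**Remark 2.1.** Under (A1), one can take $\sigma_n=\tau_n=h_n^\alpha$. Allowing two sequences accommodates endpoint targets. Assumption (B0) holds if $f$, as a function on $\mathbb R$, is bounded and is continuous and positive at $x$. In particular, it follows from (A0) when $f(x)>0$. Assumption (B2) always holds along a subsequence.

Throughout, $N$ is a standard Gaussian variable independent of the sample, with pdf $\varphi$ and distribution function $\Phi$. The letter $c$ denotes a positive constant that does not depend on $n$ and may change between occurrences. Inequalities are asserted for large $n$. We put

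$$
r_n=\sqrt{n\sigma_n},\qquad \Lambda_n=n/r_n,\qquad m_n=\mathbb E\widetilde f_n(x),\qquad s_n^2=\operatorname{Var}\widetilde f_n(x),\qquad v_n=r_n^2s_n^2,
$$

$$
\bar w_n=\min(w_n,\Lambda_n),\qquad a_n=\mathbb Ew_n(X),\qquad \bar a_n=\mathbb E\bar w_n(X),\qquad \bar C_n=\frac1n\sum_{i=1}^n\bar w_n(X_i).
$$

Note that $\Lambda_n\to\infty$ and $n/\Lambda_n^2=\sigma_n$.

**Example 2.2.** We write $h=h_n<1$.

1. *Lognormal kernel.* Here $\mathbb T=(0,\infty)$, $Z_{z,h}=ze^{h^2+hN}$ and $\sigma_n=h$. Whenever $Z_{z,h}=zY$ with $Y>0$, a change of variable gives $w_n\equiv\mathbb EY^{-1}$. Thus $w_n\equiv e^{-h^2/2}$, as computed in [6].

2. *Weibull kernel.* Here $\mathbb T=(0,\infty)$, $Z_{z,h}=z\xi^h$ with $\xi$ standard exponential, and $\sigma_n=h$. In the same way, $w_n\equiv\Gamma(1-h)$.

3. *Gamma kernel.* Here $\mathbb T=[0,\infty)$, the variable $Z_{z,h}$ is gamma with shape $1+z/h$ and scale parameter $h$, and $\sigma_n=\sqrt h$ at interior points. Ramanujan's identity (see [9]) states that
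$$
\int_0^\infty\frac{y^t\,dt}{\Gamma(1+t)}=e^y-\int_0^\infty\frac{e^{-yu}\,du}{u(\pi^2+\log^2u)},\qquad y>0 .
$$
It gives
$$
w_n(y)=1-q(y/h),\qquad q(y)=\int_0^\infty\frac{e^{-y(1+u)}\,du}{u(\pi^2+\log^2u)}. \tag{2.2}
$$
The measure $du/\{u(\pi^2+\log^2u)\}$ has mass one and is invariant under $u\mapsto1/u$. Hence $0<q(y)\le e^{-y}$ and $\int_0^\infty q=1/2$.

4. *Beta kernel.* Here $\mathbb T=[0,1]$, the variable $Z_{z,h}$ is beta with parameters $1+z/h$ and $1+(1-z)/h$, and $\sigma_n=\sqrt h$ at interior points. With $p=1/h$,
$$
w_n(y)=(1+h)\int_0^p\binom pt y^t(1-y)^{p-t}\,dt .
$$
Hara and Hino [12, Theorem 1.2] proved that $\beta\sum_{j=0}^k\binom{\beta k}{\beta j}y^{\beta j}(1-y)^{\beta(k-j)}\le1$ for $0<\beta\le1$, $k\in\mathbb N$ and $y\in[0,1]$. Taking $\beta=p/k$ and letting $k\to\infty$ gives
$$
0\le w_n\le1+h. \tag{2.3}
$$

For these four kernels, the explicit densities and Stirling's formula give (2.1) and $\mathbb E(Z_{z,h}-z)^4=O(\sigma_n^4)$ at every interior $z$. They also show that $\sup_{|y-z|>\varepsilon}K_{z,h}(y)$ decays faster than any power of $h$, for each $\varepsilon>0$. So (B0) holds for every pdf, bounded or not, that is continuous and positive at an interior target.

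## 3. Results on the unnormalized and normalized estimators

### 3.1. Unnormalized estimator

We first record the standard facts about the numerator.

**Lemma 3.1.** *Under (B0) and (B1), we have $m_n\to f(x)$ and $v_n=f(x)\sigma_n\int_{\mathbb T}K_n^2+o(1)$. The sequence $v_n$ is bounded away from $0$ and $\infty$, and*

$$
\sup_t\big|\mathbb P(\widetilde f_n(x)\le m_n+ts_n)-\Phi(t)\big|\le c/r_n .
$$

*Proof.* Write $Z=Z_{x,h_n}$. Then $m_n=\mathbb Ef(Z)\to f(x)$, and

$$
\Big|v_n+\sigma_nm_n^2-f(x)\sigma_n\int_{\mathbb T}K_n^2\Big|\le M\,\mathbb E|f(Z)-f(x)|\to0 .
$$

By (2.1), $\sigma_n\int_{\mathbb T}K_n^2\le M$. By (B0), $\mathbb P(Z\notin\mathbb T)\to0$. Chebyshev's inequality then gives $\mathbb P(Z\in\mathbb T,\,|Z-x|\le2\sqrt M\sigma_n)\ge1/2$, and the Cauchy–Schwarz inequality gives $\sigma_n\int_{\mathbb T}K_n^2\ge1/(16\sqrt M)$. The last assertion is the classical Berry–Esseen theorem, since $0\le K_n(X)\le M/\sigma_n$. ∎

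### 3.2. Normalized estimator

Our assumptions put no upper bound on $w_n$. They do imply that a bounded part of $w_n$ already carries almost unit mass.

**Lemma 3.2.** *Assume (B1). For each $\varepsilon>0$, there are $R<\infty$ and Borel functions $w_n^\circ$ such that*

$$
0\le w_n^\circ\le\min(w_n,R)\qquad\text{and}\qquad\liminf_n\mathbb Ew_n^\circ(X)\ge1-\varepsilon .
$$

*Consequently, $\liminf_n\bar a_n\ge1$ and $\mathbb P(C_n<1/2)\le c/n$.*

*Proof.* For an integer $L\ge1$, set

$$
k_{z,n}(y)=\min\{K_{z,h_n}(y),L/\tau_n\}\,\mathbf 1\{|y-z|\le L\tau_n\},\qquad w_{n,L}(y)=\int_{\mathbb T}k_{z,n}(y)\,dz .
$$

Then $w_{n,L}\le\min(w_n,2L^2)$.

Let $z$ be an interior Lebesgue point of $f$ at which $\tau_n$ is a scale, and let $L\ge M(z)$. For large $n$, the truncation at height $L/\tau_n$ has no effect, so $\int k_{z,n}\ge1-1/L$ by Chebyshev's inequality. Also,

$$
\int k_{z,n}(y)|f(y)-f(z)|\,dy\le\frac L{\tau_n}\int_{|y-z|\le L\tau_n}|f(y)-f(z)|\,dy\to0 .
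$$

Thus $\liminf_L\liminf_n\int k_{z,n}f\ge f(z)$ for almost every $z\in\mathbb T$. Tonelli's theorem and two applications of Fatou's lemma give $\liminf_L\liminf_n\mathbb Ew_{n,L}(X)\ge1$. Take $w_n^\circ=w_{n,L}$ with $L$ large.

Since $\Lambda_n\to\infty$, we have $\bar w_n\ge w_n^\circ$ eventually, which proves the claim on $\bar a_n$. The last claim is Chebyshev's inequality for $n^{-1}\sum_iw_n^\circ(X_i)\le C_n$, with $\varepsilon=1/8$. ∎

The dependence between numerator and denominator will be measured by

$$
\delta_n=\sigma_n\,\mathbb E\Big[\{K_n(X)+m_n\}\min\{|w_n(X)-1|,\Lambda_n\}\Big].
$$

If the functions $w_n$ are uniformly bounded, then $\delta_n=O(\sigma_n)$. The following theorem is proved in Section 5.

**Theorem 3.3.** *Under (B0) and (B1),*

$$
\sup_{u\in\mathbb R}\Big|\mathbb P\big(\widehat f_n(x)\le u\big)-\mathbb P\big(m_n+s_nN\le uC_n\big)\Big|\le c\Big(\frac1{\sqrt{n\sigma_n}}+\delta_n\Big). \tag{3.1}
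$$

*Moreover, $\delta_n\to0$ whenever $\widehat f_n(x)\to f(x)$ in probability.*

**Remark 3.4.** Both terms in (3.1) are attained. Let $\mathbb T=\mathbb R$, $f=\frac12\mathbf 1_{[-1,1]}$ and $x=0$, and let $\sigma_n=h_n$ be strictly decreasing. Let $K_{z,h_n}$ be uniform on $[z-h_n,z+h_n]$, except that $K_{z,h_n}=K_{0,h_n}$ for $z\in(n,n+\varepsilon_n)$, where $0\le\varepsilon_n\to0$. Then $C_n=1+\varepsilon_n\widetilde f_n(0)$ and $\delta_n=\varepsilon_n(1+h_n)/4$.

If $\varepsilon_n=0$, then $\widehat f_n(0)$ is a rescaled binomial variable with an atom of mass at least $c/r_n$, while the approximating law is continuous.

If $r_n\varepsilon_n\to\infty$, take $u=(m_n+s_n)/(1+\varepsilon_nm_n)$ and $Y=(\widetilde f_n(0)-m_n)/s_n$. The two probabilities in (3.1) are

$$
\Phi\big(1/(1-u\varepsilon_n)\big)+O(1/r_n)\qquad\text{and}\qquad\mathbb E\Phi(1+u\varepsilon_nY)=\Phi(1)+O(\varepsilon_n^2).
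$$

Their difference has exact order $\delta_n$.

The next lemma shows that $\delta_n$ can fail to vanish only when $C_n$ is too large. Like the preceding results, it applies along subsequences.

**Lemma 3.5.** *Assume (B0) and (B1).*

*(a) If $\bar a_n\to1$, then $\delta_n\to0$.*

*(b) If $\bar a_n\ge1+2\varepsilon$ for some $\varepsilon>0$ and all large $n$, then $\mathbb P(C_n>1+\varepsilon)\to1$.*

*In particular, if $C_n\to1$ in probability, then $\bar a_n\to1$ and $\delta_n\to0$.*

*Proof.* (a) Take $w_n^\circ$ and $R$ from Lemma 3.2. For large $n$, we have $\bar w_n\ge w_n^\circ$ and

$$
\min(|w_n-1|,\Lambda_n)\le(\bar w_n-w_n^\circ)+R+1 .
$$

Since $\sigma_nK_n(X)\le M$, it follows that

$$
\delta_n\le(M+\sigma_nm_n)\{\bar a_n-\mathbb Ew_n^\circ(X)\}+2(R+1)\sigma_nm_n .
$$

Hence $\limsup_n\delta_n\le M\varepsilon$ for every $\varepsilon>0$.

(b) The variable $\bar C_n\le C_n$ has mean $\bar a_n$ and variance at most $\Lambda_n\bar a_n/n=\bar a_n/r_n$. Therefore

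$$
\mathbb P(C_n\le1+\varepsilon)\le\frac{\bar a_n}{r_n(\bar a_n-1-\varepsilon)^2}\le\frac{1+2\varepsilon}{r_n\varepsilon^2}\to0 .
$$

The final assertion follows from (a), (b) and $\liminf_n\bar a_n\ge1$. ∎

We can now state the convolution theorem. Put

$$
T_n=r_n\{\widehat f_n(x)-f(x)\},\qquad D_n=r_n\{m_n-f(x)C_n\}.
$$

**Theorem 3.6.** *Under (B0)–(B2), for every $t\in\mathbb R$,*

$$
\mathbb P(T_n\le t)-\mathbb P(\sqrt v\,N+D_n\le t)\longrightarrow0. \tag{3.2}
$$

*Furthermore:*

*(i) $T_n$ converges in law if and only if $D_n$ converges in law. If $D$ is the limit of $D_n$, then the limit of $T_n$ is $\mathcal N(0,v)*\mathcal L(D)$. The law of $D$ is infinitely divisible, with Lévy measure carried by $(-\infty,0)$.*

*(ii) For $\mu\in\mathbb R$, we have $T_n\xrightarrow{\mathcal L}\mathcal N(\mu,v)$ if and only if*

$$
\sigma_n\,\mathbb E\bar w_n^2(X)\to0\qquad\text{and}\qquad r_n\{m_n-f(x)\bar a_n\}\to\mu. \tag{3.3}
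$$

*Proof.* It suffices to prove (3.2) along subsequences on which $\bar a_n$ has a limit in $[1,\infty]$. If the limit exceeds $1$, Lemmas 3.1 and 3.5(b) show that $T_n$ and $D_n$ tend to $-\infty$ in probability. Both probabilities in (3.2) then tend to $1$.

If the limit is $1$, then $\delta_n\to0$. Apply (3.1) with $u=f(x)+t/r_n$. Since

$$
r_n(uC_n-m_n)=tC_n-D_n=\frac{tm_n}{f(x)}-\Big(1+\frac t{r_nf(x)}\Big)D_n,
$$

we get $\mathbb P(T_n\le t)=\mathbb E\Phi(b_n-b_n'D_n)+o(1)$, with constants $b_n\to t/\sqrt v$ and $b_n'\to1/\sqrt v$. The functions $d\mapsto\Phi(b_n-b_n'd)$ converge uniformly on $\mathbb R$ to $\Phi((t-d)/\sqrt v)$. This proves (3.2).

(i) By (3.2), $T_n$ converges in law exactly when $\sqrt vN+D_n$ does, and the limits agree. The characteristic function of the latter is $e^{-vt^2/2}\,\mathbb Ee^{itD_n}$, so Lévy's continuity theorem gives the equivalence and the convolution formula.

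If $D_n$ converges in law, then $C_n\to1$ in probability, so $\bar a_n\to1$. We have

$$
D_n=r_nm_n-f(x)\sum_{i=1}^nw_n(X_i)/\Lambda_n .
$$

The summands form an infinitesimal array, because $\mathbb P(w_n(X)>\varepsilon\Lambda_n)\le\bar a_n/(\varepsilon\Lambda_n)\to0$ for $0<\varepsilon<1$. A limit of shifted row sums of such an array is infinitely divisible, and its Lévy measure is the vague limit, away from zero, of the sum of the laws of the summands [19, Chapter IV]. The terms $-f(x)w_n(X_i)/\Lambda_n$ are nonpositive, which proves (i).

(ii) By (i), the stated convergence is equivalent to $D_n\to\mu$ in probability. Both $\mathbb P(C_n\ne\bar C_n)$ and $\operatorname{Var}(r_n\bar C_n)$ are at most $\sigma_n\mathbb E\bar w_n^2(X)$. Thus

$$
\sigma_n\mathbb E\bar w_n^2(X)\to0\quad\Longrightarrow\quad D_n-r_n\{m_n-f(x)\bar a_n\}\xrightarrow{\mathbb P}0, \tag{3.4}
$$

and (3.3) is sufficient.

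Conversely, suppose that $D_n\to\mu$ in probability, and put $Y_n=\{w_n(X_1)-w_n(X_2)\}/\Lambda_n$. Uniformly in $t\in[0,1]$,

$$
\exp\{-n\,\mathbb E(1-\cos tY_n)\}\ge(\mathbb E\cos tY_n)^n=\big|\mathbb Ee^{itD_n/f(x)}\big|^2\to1 .
$$

So $n\mathbb E(1-\cos tY_n)\to0$ uniformly on $[0,1]$. Integrating in $t$ and using $1-(\sin y)/y\ge c\min(1,y^2)$, we obtain

$$
2\sigma_n\operatorname{Var}\bar w_n(X)\le n\,\mathbb E\min(1,Y_n^2)\to0 .
$$

Since $\bar a_n\to1$, the first condition in (3.3) holds. The second follows from (3.4). ∎

The family of laws in (i) cannot be reduced. The proof of the next theorem is in Section 5.

**Theorem 3.7.** *Let $\mathbb T=\mathbb R$, $f=\varphi$ and $x=0$. Let $h_n$ be strictly decreasing, with $nh_n\to\infty$ and $nh_n^5\to0$. Let $D$ be any infinitely divisible variable whose Lévy measure is carried by $(-\infty,0)$. Then there is an everywhere positive associated kernel that satisfies (A1) and (A2) pointwise with $\alpha=1$, and for which*

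$$
\sqrt{nh_n}\,\{\widehat f_n(0)-f(0)\}\xrightarrow{\mathcal L}\mathcal N(0,v)*\mathcal L(D),\qquad v=\frac{\varphi(0)}{2\sqrt\pi}.
$$

When $w_n(X)$ has a finite variance, (3.1) also gives a rate of normal approximation.

**Corollary 3.8.** *Assume (B0), (B1) and $\mathbb Ew_n^2(X)<\infty$. Then*

$$
\sup_t\Big|\mathbb P\Big(\frac{a_n\widehat f_n(x)-m_n}{s_n}\le t\Big)-\Phi(t)\Big|\le c\big\{r_n^{-1}+\delta_n+\sigma_n\operatorname{Var}w_n(X)\big\}. \tag{3.5}
$$

*For uniformly bounded $w_n$, the right side is $O(r_n^{-1}+\sigma_n)$.*

*If also (B2) holds and $\sigma_n\operatorname{Var}w_n(X)\to0$, then $T_n$ converges in law if and only if*

$$
r_n\{m_n-f(x)a_n\}\to\mu\quad\text{for some }\mu\in\mathbb R, \tag{3.6}
$$

*and the limit is then $\mathcal N(\mu,v)$.*

*Proof.* For $0\le u\le4f(x)$, a second-order Taylor expansion gives

$$
\Big|\mathbb E\Phi\Big(\frac{uC_n-m_n}{s_n}\Big)-\Phi\Big(\frac{ua_n-m_n}{s_n}\Big)\Big|\le c\,\frac{\operatorname{Var}C_n}{s_n^2}\le c\,\sigma_n\operatorname{Var}w_n(X).
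$$

Together with (3.1), this bounds $|\mathbb P(\widehat f_n(x)\le u)-\Phi((ua_n-m_n)/s_n)|$ on that interval. By Lemma 3.2, $a_n\ge3/4$ eventually. So the Gaussian term is $O(r_n^{-2})$ at $u=0$ and $1-O(r_n^{-2})$ at $u=4f(x)$. Monotonicity extends the bound to all $u$, which is (3.5).

The last assertion follows from Theorem 3.6(i), since $\operatorname{Var}D_n=f^2(x)\sigma_n\operatorname{Var}w_n(X)$. ∎

Finally, if (A1) holds uniformly, then (A2) can be dropped and (A0) can be weakened. The proof is in Section 5.

**Proposition 3.9.** *Assume (B0)–(B2). Suppose that (2.1) holds with a single constant $M$ for all $z\in\mathbb T$ and all $n$, and that $f$ has finite total variation on $\mathbb R$. Then $|a_n-1|\le c\sigma_n$. If $\sigma_n^2\log n\to0$, then $T_n$ converges in law if and only if (3.6) holds, and the limit is $\mathcal N(\mu,v)$.*

*In particular, $T_n\xrightarrow{\mathcal L}\mathcal N(0,v)$ if $n\sigma_n^3\to0$ and $|f(y)-f(x)|\le c|y-x|$ for all $y$.*

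### 3.3. Comparison of the two estimators

Proposition 3.9 of [6] compares the integrated risks up to a fixed additive $\varepsilon$, so it cannot rank two risks that both tend to zero. The convolution theorem gives a pointwise comparison at the scale of the error: when the bias of $\widetilde f_n(x)$ is negligible, normalization never helps to first order.

**Corollary 3.10.** *Assume (B0)–(B2) and $r_n\{m_n-f(x)\}\to0$. Then, for every $t>0$,*

$$
\limsup_n\mathbb P\big(r_n|\widehat f_n(x)-f(x)|\le t\big)\le\lim_n\mathbb P\big(r_n|\widetilde f_n(x)-f(x)|\le t\big),
$$

*and*

$$
\liminf_n\frac{\mathbb E\{\widehat f_n(x)-f(x)\}^2}{\mathbb E\{\widetilde f_n(x)-f(x)\}^2}\ge1 .
$$

*Proof.* Shifting a centred Gaussian variable cannot increase the probability of a symmetric interval. Hence (3.2), applied at $\pm t'$ with $t'\downarrow t$, gives $\limsup_n\mathbb P(|T_n|\le t)\le\mathbb P(\sqrt v|N|\le t)$. By Lemma 3.1, this is the first claim. Fatou's lemma applied to $\mathbb ET_n^2=\int_0^\infty2t\,\mathbb P(|T_n|>t)\,dt$ gives $\liminf_n\mathbb ET_n^2\ge v$, whereas $r_n^2\,\mathbb E\{\widetilde f_n(x)-f(x)\}^2\to v$. ∎

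## 4. Illustrations on standard kernels

In this section, the kernel is one of those in Example 2.2, and $n\sigma_n\to\infty$. The target $x$ is an interior point at which $f$ is positive and twice differentiable. The functions $w_n$ are uniformly bounded, so Corollary 3.8 applies.

### 4.1. Limit laws at the optimal bandwidth

Write $f_0=f(0+)$ and $f_1=f(1-)$, and define $v$, $B$ and $\kappa$ by the following table.

| Kernel | $\sigma_n$ | $v$ | $B(x)$ | $\kappa$ |
|---|---|---|---|---|
| Lognormal | $h_n$ | $\dfrac{f(x)}{2x\sqrt\pi}$ | $\frac32xf'(x)+\frac12x^2f''(x)$ | $-\frac12$ |
| Gamma | $\sqrt{h_n}$ | $\dfrac{f(x)}{2\sqrt{\pi x}}$ | $f'(x)+\frac12xf''(x)$ | $-\frac12f_0$ |
| Beta | $\sqrt{h_n}$ | $\dfrac{f(x)}{2\sqrt{\pi x(1-x)}}$ | $(1-2x)f'(x)+\frac12x(1-x)f''(x)$ | $1-\frac12(f_0+f_1)$ |

**Proposition 4.1.** *For the gamma kernel, assume that $f_0$ exists and is finite. For the beta kernel, assume that $f$ is bounded and that $f_0$ and $f_1$ exist. If $n\sigma_n^5\to\lambda\in[0,\infty)$, then for each kernel in the table*

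$$
T_n\xrightarrow{\mathcal L}\mathcal N\big(\sqrt\lambda\,\{B(x)-\kappa f(x)\},\,v\big).
$$

*Proof.* The values of $v$ and the expansion $m_n=f(x)+\sigma_n^2B(x)+o(\sigma_n^2)$ are the usual ones; see [2, 3] and the moment formulas in [6, Example 2.2]. The expansion follows from Taylor's formula near $x$ and the fourth-moment and tail bounds in Example 2.2. By (3.6), it remains to show that $a_n=1+\kappa\sigma_n^2+o(\sigma_n^2)$.

For the lognormal kernel, $a_n=e^{-h^2/2}$. For the gamma kernel, (2.2) gives $1-a_n=\int_0^\infty q(y/h)f(y)\,dy$. The part over $y>\varepsilon$ is at most $e^{-\varepsilon/h}$, and dominated convergence on the rest gives $1-a_n=hf_0/2+o(h)$.

For the beta kernel, $\int_0^1w_n=1$. By (2.3), $\pi_n=(1+h-w_n)/h$ is therefore a pdf on $[0,1]$, and it is symmetric about $1/2$. With $p=1/h$,

$$
\int_0^1y(1-y)w_n(y)\,dy=\int_0^1\mathbb E\{Z_{z,h}(1-Z_{z,h})\}\,dz=\frac{p^2+6p+6}{6(p+2)(p+3)} .
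$$

Hence

$$
\int_0^1y(1-y)\pi_n(y)\,dy=\frac16\Big\{1-\frac{p^2}{(p+2)(p+3)}\Big\}\to0 .
$$

So $\pi_n$ converges weakly to the uniform law on $\{0,1\}$, and $a_n=1+h-h\int\pi_nf=1+\kappa h+o(h)$. ∎

The case $\lambda>0$ gives the rate $n^{-2/5}$. There, normalization adds the nonlocal term $-\kappa f(x)$ to the bias. Terms of this kind are known from the rescaling of multiplicatively corrected estimators [14].

For the Weibull kernel, $m_n-f(x)a_n=-\gamma h_n\{xf'(x)+f(x)\}+o(h_n)$, where $\gamma$ is Euler's constant. If $xf'(x)+f(x)\ne0$, the condition $nh_n^3\to0$ is thus necessary as well as sufficient for the limit $\mathcal N(0,v)$.

### 4.2. A pole at the origin

**Proposition 4.2.** *Use the gamma kernel, and suppose that $f(y)\sim Ay^{\theta-1}$ as $y\downarrow0$, with $A>0$ and $0<\theta<1$. Then $T_n\xrightarrow{\mathcal L}\mathcal N(0,v)$ if and only if $nh_n^{2\theta+1/2}\to0$.*

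*Among bandwidths with $h_n\to0$ and $n\sqrt{h_n}\to\infty$, the best rate in probability of $\widehat f_n(x)$ is $n^{-2\theta/(4\theta+1)}$, whereas $\widetilde f_n(x)$ attains $n^{-2/5}$.*

*Proof.* The dominated convergence argument above now gives

$$
1-a_n\sim Ah_n^\theta\int_0^\infty y^{\theta-1}q(y)\,dy,
$$

while $m_n-f(x)=O(h_n)$. So $m_n/a_n-f(x)$ is positive and of exact order $h_n^\theta$. The first claim follows from (3.6).

By (3.5), $r_n\{\widehat f_n(x)-m_n/a_n\}\xrightarrow{\mathcal L}\mathcal N(0,v)$. The error of $\widehat f_n(x)$ therefore has exact order $h_n^\theta+(n\sqrt{h_n})^{-1/2}$ in probability. This is smallest for $h_n\asymp n^{-2/(4\theta+1)}$. For $\widetilde f_n(x)$, take $h_n=n^{-2/5}$. ∎

### 4.3. Integrated squared bias

In Proposition 4.1, the unnormalized estimator has the same limit variance and has limit mean $\sqrt\lambda B(x)$. After integration over $x$, the second moments of the two limit laws differ by $\lambda\Delta$, where

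$$
\Delta=\int_{\mathbb T}(B-\kappa f)^2-\int_{\mathbb T}B^2=\kappa^2\int_{\mathbb T}f^2-2\kappa\int_{\mathbb T}fB .
$$

The next result concerns this quantity, and not the finite-sample integrated risk.

**Proposition 4.3.** *Let $f$ be $C^2$ on the closure of $\mathbb T$. On the half-line, suppose that $f$, $f'$ and $f''$ are $O(y^{-3})$ at infinity.*

*(a) For the lognormal kernel, $\Delta=-\frac12\int y^2f'^2<0$.*

*(b) For the gamma kernel, $\Delta\le-\frac{23}{64}f_0\int yf'^2$, which is negative when $f_0>0$.*

*(c) For the beta kernel with $f_0=f_1=0$, $\ \Delta=\int y(1-y)f'^2>0$.*

*Proof.* Let $J=\int f^2$, and let $\mathcal E$ be the weighted integral of $f'^2$ appearing in each case. Integration by parts shows that $\int fB$ equals

$$
-\tfrac14J-\tfrac12\mathcal E,\qquad-\tfrac14f_0^2-\tfrac12\mathcal E,\qquad\tfrac12J-\tfrac12\mathcal E,
$$

respectively. This proves (a) and (c). In case (b), it gives

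$$
\Delta=\tfrac14f_0(f_0J-f_0^2-2\mathcal E)\le\tfrac14f_0(\tfrac14J^2-2\mathcal E).
$$

We finish with an inequality of Nash's type [18]. Since $f^{3/2}(y)\le\frac32\int_y^\infty f^{1/2}|f'|$, Minkowski's integral inequality and the Cauchy–Schwarz inequality yield

$$
\Big(\int f^3\Big)^{1/2}\le\frac32\int_0^\infty\sqrt{uf(u)}\,|f'(u)|\,du\le\frac32\sqrt{\mathcal E}.
$$

Hence $J^2\le\int f\int f^3\le\frac94\mathcal E$, which proves (b). ∎

## 5. Proofs of Theorems 3.3 and 3.7 and of Proposition 3.9

**Proof of Theorem 3.3.** If $\widehat f_n(x)$ is consistent, then $C_n\to1$ in probability, because $\widetilde f_n(x)\to f(x)>0$ in probability. The last assertion thus follows from Lemma 3.5, whose proof does not use the theorem.

We now prove (3.1). Its left side is at most $1$, so we may suppose that $\delta_n$ is smaller than a fixed positive constant, to be chosen in Step 4.

*Step 1: restriction of the range of $u$.* The functions

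$$
F_n(u)=\mathbb P(\widetilde f_n(x)\le uC_n),\qquad H_n(u)=\mathbb P(m_n+s_nN\le uC_n)
$$

are nondecreasing. By Lemma 3.2, $|\mathbb P(\widehat f_n(x)\le u)-F_n(u)|\le\mathbb P(C_n=0)\le c/n$.

Set $u_0=4f(x)$. Lemmas 3.1 and 3.2 and Chebyshev's inequality show that $F_n(0)$, $H_n(0)$, $1-F_n(u_0)$ and $1-H_n(u_0)$ are all $O(r_n^{-2})$. It is therefore enough to bound $|F_n(u)-H_n(u)|$ for $u\in[0,u_0]$. The constants below are uniform on this interval.

*Step 2: linearization.* Put

$$
\zeta=K_n(X)/\Lambda_n,\qquad\eta=u\{w_n(X)-1\}/\Lambda_n,
$$

and define $\zeta_i$ and $\eta_i$ from $X_i$ in the same way. Then

$$
0\le\zeta\le M/r_n,\qquad n\,\mathbb E\zeta=r_nm_n,\qquad n\operatorname{Var}\zeta=v_n .
$$

With

$$
S=\sum_{i=1}^n(\zeta_i-\mathbb E\zeta-\eta_i),\qquad S'=\sqrt{v_n}\,N-\sum_{i=1}^n\eta_i,
$$

we have $F_n(u)=\mathbb P(S\le r_n(u-m_n))$ and $H_n(u)=\mathbb P(S'\le r_n(u-m_n))$. Choose $v_*>0$ with $v_n\ge v_*$ for large $n$. The variable $S'$ has a continuous density bounded by $(2\pi v_*)^{-1/2}$.

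*Step 3: dependence within one observation.* Let

$$
\phi(t)=\mathbb Ee^{it(\zeta-\eta)},\qquad\psi(t)=\mathbb Ee^{it\zeta},\qquad\chi(t)=\mathbb Ee^{-it\eta}.
$$

Then $\phi-\psi\chi=\mathbb E[(e^{it\zeta}-\psi)(e^{-it\eta}-1)]$. We have

$$
|e^{it\zeta}-\psi|\le|t|(\zeta+\mathbb E\zeta),\qquad|e^{-it\eta}-1|\le(2+|t|)\min(1,|\eta|).
$$

Since $n/\Lambda_n^2=\sigma_n$, we also have $n\,\mathbb E[(\zeta+\mathbb E\zeta)\min(1,|\eta|)]\le\max(1,u_0)\,\delta_n$. Consequently,

$$
n|\phi(t)-\psi(t)\chi(t)|\le\max(1,u_0)\,\delta_n\,|t|(2+|t|). \tag{5.1}
$$

*Step 4: decay of the characteristic functions.* Let $|t|\le r_n/M$. Then $|t(\zeta_1-\zeta_2)|\le1$. Using $\cos y\le1-y^2/3$ for $|y|\le1$, we get

$$
|\psi(t)|^2=\mathbb E\cos t(\zeta_1-\zeta_2)\le1-\frac{2v_*t^2}{3n},\qquad\text{so}\qquad|\psi(t)|\le1-\frac{v_*t^2}{3n}.
$$

Suppose that $2\max(1,u_0)\delta_n\le v_*/6$. Since $|t|(2+|t|)\le2(1+t^2)$, inequality (5.1) gives

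$$
\max\{|\phi(t)|,|\psi(t)|\}\le1+\frac{v_*(1-t^2)}{6n}.
$$

For $n\ge2$, it follows that

$$
\max\big\{|\phi(t)|,\,|\psi(t)|,\,e^{-v_nt^2/(2n)}\big\}^{n-1}\le c\,e^{-v_*t^2/12}. \tag{5.2}
$$

*Step 5: smoothing.* In the same range of $t$, Taylor's formula gives

$$
\big|e^{-it\mathbb E\zeta}\psi(t)-e^{-v_nt^2/(2n)}\big|\le\frac{Mv_n|t|^3}{6nr_n}+\frac{v_n^2t^4}{8n^2}\le\frac{c|t|^3}{nr_n}. \tag{5.3}
$$

Now $\mathbb Ee^{itS}=e^{-itr_nm_n}\phi^n$ and $\mathbb Ee^{itS'}=e^{-v_nt^2/2}\chi^n$. Apply $|a^n-b^n|\le n|a-b|\max(|a|,|b|)^{n-1}$ twice. By (5.1)–(5.3),

$$
\begin{aligned}
|\mathbb Ee^{itS}-\mathbb Ee^{itS'}|&\le|\phi^n-\psi^n\chi^n|+\big|e^{-itr_nm_n}\psi^n-e^{-v_nt^2/2}\big|\\
&\le c\,(\delta_n+r_n^{-1})\,|t|(1+t^2)\,e^{-v_*t^2/12}.
\end{aligned}
$$

Esseen's smoothing inequality [19, Chapter V, §1] states that, if the distribution function of $S'$ has derivative at most $A$, then for every $U>0$,

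$$
\sup_y|\mathbb P(S\le y)-\mathbb P(S'\le y)|\le c_0\int_{-U}^U\frac{|\mathbb Ee^{itS}-\mathbb Ee^{itS'}|}{|t|}\,dt+\frac{c_0A}U,
$$

where $c_0$ is an absolute constant. No moments are required. Taking $U=r_n/M$ proves (3.1). ∎

**Proof of Theorem 3.7.** We modify the Gaussian kernel on two small, moving sets of targets. The first creates jumps in $C_n$, and the second supplies their centring. Write $h=h_n=\sigma_n$ and $\varphi_h(y)=h^{-1}\varphi(y/h)$.

*Step 1: compound Poisson approximation.* The variable $V=-D/f(0)$ has characteristic exponent

$$
itd-\tfrac12\omega t^2+\int_{(0,\infty)}\big(e^{ity}-1-ity\mathbf 1\{y\le1\}\big)\,\nu(dy),
$$

with $d\in\mathbb R$ and $\omega\ge0$. Let $\nu_k$ be the restriction of $\nu$ to $[1/k,k]$, plus an atom of mass $\omega k^2+d_+k+1$ at $1/k$. Put

$$
\lambda_k=\nu_k(\mathbb R),\qquad b_k=\int_{[1/k,1]}y\,\nu(dy)+\omega k+d_-\ \ge0 .
$$

Let $P_k$ be compound Poisson with Lévy measure $\nu_k$. Comparing characteristic exponents shows that $P_k-b_k\xrightarrow{\mathcal L}V$. Choose $k=k_n\to\infty$ so slowly that $(k\lambda_k+b_k)/r_n\to0$.

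*Step 2: the kernel.* For large $n$, choose intervals $J_n=(1,1+\varepsilon_n)$ and $I_n=(2,2+\varepsilon_n')$ such that

$$
\mathbb P(X\in J_n)=\lambda_k/n,\qquad\mathbb P(X\in I_n)=2b_k/r_n .
$$

Their lengths tend to zero. By a quantile transformation, there is a Borel function $g_n$, zero outside $J_n$ and with values in $[1/k,k]$ on $J_n$, such that the law of $g_n(X)$ given $X\in J_n$ is $\nu_k/\lambda_k$. Put

$$
\ell_n=\Lambda_n\int g_n\le c\,k\lambda_k/r_n\to0,\qquad A_n=(n,n+2\ell_n).
$$

Define

$$
K_{z,h_n}(y)=
\begin{cases}
\frac12\varphi_h(y-z)+\frac12\,g_n(y)\big/\!\int g_n,& z\in A_n,\\[2pt]
\frac12\varphi_h(y-z)+\frac12\mathbf 1_{(n,n+1)}(y),& z\in I_n,\\[2pt]
\varphi_h(y-z),&\text{otherwise.}
\end{cases}
$$

For all other bandwidths, use the Gaussian kernel.

Each fixed $z$ eventually lies outside $A_n\cup I_n$. Hence (A1) and (B0)–(B2) hold, with $v=\varphi(0)/(2\sqrt\pi)$. Each fixed $y$ eventually lies outside $J_n\cup(n,n+1)$, and then $K_{z,h_n}(y)\le\varphi_h(y-z)$ for all $z$. Hence (A2) holds as well.

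*Step 3: the mass.* Integration in $z$ gives

$$
w_n=1+\Lambda_ng_n-\tfrac12\varphi_h*\mathbf 1_{I_n}-\tfrac12\varphi_h*\mathbf 1_{A_n}+\tfrac12|I_n|\mathbf 1_{(n,n+1)} .
$$

By the Gaussian tail bound, each of the last two terms has absolute mean $O(e^{-n})$ at $X$. Therefore

$$
r_n(C_n-1)=\sum_{i=1}^ng_n(X_i)-\frac1{2\Lambda_n}\sum_{i=1}^n(\varphi_h*\mathbf 1_{I_n})(X_i)+o_{\mathbb P}(1).
$$

The number of observations in $J_n$ is binomial. By Le Cam's inequality [16], its law is within $\lambda_k^2/n\to0$ of the Poisson law with mean $\lambda_k$, in total variation. The first sum is thus within the same distance of $P_k$.

The subtracted term has variance at most $n/\Lambda_n^2=h\to0$. Its mean is

$$
\tfrac12r_n\,\mathbb P(X+hN\in I_n)=b_k+O(r_nh^2)=b_k+o(1).
$$

Hence $r_n(C_n-1)\xrightarrow{\mathcal L}V$. Also $r_n\{m_n-f(0)\}=O(r_nh^2)\to0$. So $D_n\xrightarrow{\mathcal L}-f(0)V=D$, and Theorem 3.6(i) concludes the proof. ∎

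**Proof of Proposition 3.9.** In the integrals below, we use the right-continuous version of $f$. Let $|df|$ be its variation measure, with total mass $V$. Then $|f(y)-f(z)|$ is at most the $|df|$-measure of the closed interval between $y$ and $z$. Write $Z_z=Z_{z,h_n}$. By Tonelli's theorem and Chebyshev's inequality,

$$
\begin{aligned}
|a_n-1|&\le\int_{\mathbb T}\mathbb E|f(Z_z)-f(z)|\,dz\le\int|df|(du)\int_{\mathbb T}\mathbb P(|Z_z-z|\ge|u-z|)\,dz\\
&\le V\int_{\mathbb R}\min(1,M\sigma_n^2/t^2)\,dt=4V\sqrt M\,\sigma_n .
\end{aligned}
$$

We next bound the tail of $w_n(X)$. For $\ell>0$, put $\rho=\ell\sigma_n/(2M)$. The targets $z$ with $|z-y|\le\rho$ contribute at most $\ell$ to $w_n(y)$. The same argument as above therefore gives

$$
\begin{aligned}
\mathbb E\{w_n(X)-\ell\}_+&\le\int_{\mathbb T}\mathbb E\big[f(Z_z)\mathbf 1\{|Z_z-z|>\rho\}\big]\,dz\\
&\le\frac{M\sigma_n^2}{\rho^2}+V\int_{\mathbb R}\frac{M\sigma_n^2\,dt}{\max(\rho,|t|)^2}=\frac{4M^3}{\ell^2}+\frac{8VM^2\sigma_n}{\ell}.
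\end{aligned} \tag{5.4}
$$

For large $n$, we have $1\le\Lambda_n\le n$. Use the bound $a_n$ for $\ell\le1$ and (5.4) for $\ell>1$. This yields

$$
\mathbb E\bar w_n^2(X)\le2\int_0^{\Lambda_n}\mathbb E\{w_n(X)-\ell\}_+\,d\ell\le c\,(1+\sigma_n\log n).
$$

Taking $\ell=\Lambda_n$ in (5.4) and using $r_n/\Lambda_n=\sigma_n$, we also get

$$
0\le r_n(a_n-\bar a_n)\le c\,(\sigma_n/\Lambda_n+\sigma_n^2)\to0 .
$$

If $\sigma_n^2\log n\to0$, then (3.4) shows that $D_n-r_n\{m_n-f(x)a_n\}\to0$ in probability. Theorem 3.6(i) gives the stated equivalence.

Finally, the Lipschitz condition at $x$ gives $|m_n-f(x)|\le c\sigma_n$. If $n\sigma_n^3\to0$, then $\sigma_n^2\log n\to0$ and $r_n|m_n-f(x)a_n|\le c\,r_n\sigma_n\to0$. Thus (3.6) holds with $\mu=0$. ∎
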